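# A short proof of Chuang's strong convergence theorems for the split variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuang proved that, for a solvable split variational inclusion problem, a perturbed Halpern-Mann iteration converges strongly to the solution nearest to the anchor, under certain conditions on its weights, stepsizes and resolvent parameters. We give a short, self-contained proof, which also shows that two of these conditions can be omitted. The proof reads the exact formula for one step of the iteration as a penalized nearest point problem. It needs no case distinction, no preliminary bound on the iterates and no variational characterization of the metric projection. The same argument gives Chuang's theorem on the regularized iteration under its original hypotheses.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** split variational inclusion; Halpern iteration; resolvent; penalty method

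## 1 Introduction

The split feasibility problem goes back to the work of Censor and Elfving [1] in 1994. Given a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, it reads

$$\text{(SFP)}\quad\text{Find } x\in C \text{ with } Ax\in Q.$$

In 2002, Byrne [2] proposed the CQ algorithm for this problem. Later, Moudafi [3] and Byrne, Censor, Gibali and Reich [4] replaced the two sets by maximal monotone mappings $B_1:H_1\multimap H_1$ and $B_2:H_2\multimap H_2$:

$$\text{(SFVIP)}\quad\text{Find } x\in H_1 \text{ with } 0\in B_1x \text{ and } 0\in B_2(Ax).$$

The projections in the CQ algorithm then become resolvents. For a solvable problem with a fixed resolvent parameter and a fixed stepsize in $(0,2/\|A\|^2)$, a strongly convergent variant of Halpern type [5] is given in [4, Theorem 4.5].

In 2013, Chuang [6] allowed variable parameters and perturbations in the iteration

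$$x_{n+1}=a_nu+b_nx_n+c_nJ^{B_1}_{\beta_n}\bigl[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\bigr]+d_nv_n. \tag{1.1}$$

The main result there, [6, Theorem 3.1], says that $\{x_n\}$ converges strongly to the solution $\bar x$ nearest to $u$. Its hypotheses are those of Theorem 3.1 below, together with

$$\sum_{n=1}^\infty d_n<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}b_nc_n>0. \tag{1.2}$$

The proof distinguishes two cases, according to whether $\|x_n-\bar x\|$ is eventually nonincreasing, and uses Maingé's lemma [7] in the second.

Several shorter routes to theorems of this kind are known. The case distinction can be moved into a lemma on real sequences, as was done by Saejung and Yotkaew [8] and by He and Yang [9]; a recent lemma in the same spirit is [10, Lemma 3.1]. It can also be moved into the general convergence theorem of Aoyama, Kimura and Kohsaka [11], whose Hilbert space form is [12, Theorem 5.3].

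The simplest earlier route known to us, and the closest to ours, avoids the cases altogether; see, for example, [14, 15] for related split problems. It places the residual, divided by the anchor weight, inside the error term of Xu's lemma [13]. One proves that the iterates are bounded, estimates the error term by an inner product with $u-\bar x$, and shows that its upper limit is finite. One then passes to a subsequence attaining this limit and applies the variational characterization of the projection.

In this paper, we also divide the residual by the anchor weight, but we keep the error term exact. Up to a factor tending to one, it has the form

$$(\text{squared distance from the anchor to }\bar x)-(\text{squared distance from the anchor to a trial point}+\text{penalty}).$$

If it stays above some $\varepsilon>0$ along a subsequence, that one inequality bounds the trial points, forces their weak cluster points to be solutions, and places these solutions nearer to $u$ than $\bar x$. This contradiction replaces all the steps just listed.

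Section 2 proves two standard facts about resolvents. Section 3 proves Chuang's main theorem without (1.2). Section 4 treats the regularized iteration, and Section 5 records the applications. No result of [6] and no convergence theorem for an iterative method is assumed.

## 2 Preliminaries

All Hilbert spaces are real. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_Cu$ for the point of a nonempty closed convex set $C$ nearest to $u$. The background below can be found in [16]. Bounded sequences have weakly convergent subsequences, the norm is weakly lower semicontinuous, and

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{2.1}$$

Let $B:H\multimap H$ be maximal monotone and let $\beta>0$. The resolvent $J^B_\beta=(I+\beta B)^{-1}$ is single-valued and defined on all of $H$. By its definition, it fixes the zeros of $B$, and

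$$e=(I-J^B_\beta)y\quad\Longrightarrow\quad e/\beta\in B(y-e). \tag{2.2}$$

By the definition of maximal monotonicity,

$$0\in By\quad\Longleftrightarrow\quad\langle\eta,\xi-y\rangle\ge0\ \text{ whenever }\eta\in B\xi. \tag{2.3}$$

From now on, $A:H_1\to H_2$ is bounded and linear with adjoint $A^*$, the mappings $B_1$ and $B_2$ are maximal monotone, and $\Omega$ is the solution set of (SFVIP). By (2.3), $\Omega$ is closed and convex.

The next two lemmas are well known; the first is a form of [6, Lemma 2.6].

**Lemma 2.1** *Let $L:H\to K$ be a bounded linear operator between Hilbert spaces, let $B:K\multimap K$ be maximal monotone, and let $\beta>0$ and $0<\rho\le 2/(\|L\|^2+1)$. Put $E=(I-J^B_\beta)L$ and $G=I-\rho L^*E$. Then $G$ is nonexpansive, and if $0\in B(Lp)$, then*

$$\|Gx-p\|^2\le\|x-p\|^2-\rho^2\|Ex\|^2\quad\text{for all }x\in H.$$

*The choice $L=I$, $\rho=1$ is admissible and gives $G=J^B_\beta$.*

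*Proof* Let $x,y\in H$ and $h=Ex-Ey$. By (2.2) and monotonicity, $\langle h,L(x-y)-h\rangle\ge0$, that is, $\langle L^*h,x-y\rangle\ge\|h\|^2$. Hence

$$\|Gx-Gy\|^2=\|x-y-\rho L^*h\|^2\le\|x-y\|^2-\rho\bigl(2-\rho\|L\|^2\bigr)\|h\|^2\le\|x-y\|^2-\rho^2\|h\|^2.$$

If $0\in B(Lp)$, then $Ep=0$ and $Gp=p$, and we take $y=p$. □

**Lemma 2.2** *Let $B:H\multimap H$ be maximal monotone, and let $\beta_n>0$ with $\liminf_n\beta_n>0$. If $y_n\rightharpoonup y$ and $e_n:=(I-J^B_{\beta_n})y_n\to0$, then $0\in By$.*

*Proof* For $\eta\in B\xi$, (2.2) gives $\langle\eta-e_n/\beta_n,\ \xi-y_n+e_n\rangle\ge0$. The first factor converges strongly to $\eta$ and the second weakly to $\xi-y$. So $\langle\eta,\xi-y\rangle\ge0$, and (2.3) applies. □

## 3 The perturbed Halpern-Mann algorithm

The statement of the following lemma is a variant, for sequences of points, of the theorem of [11] mentioned above. The simplification lies in its proof, which adapts the classical convergence argument for exterior penalty methods (see [17, Chapter 4]).

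**Lemma 3.1** *Let $D$ be a nonempty closed convex subset of a Hilbert space $H$, let $u_n\to u$ in $H$, and put $\bar x=P_Du$. Let $\{\alpha_n\}\subseteq(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $\{x_n\}$ and $\{w_n\}$ be sequences in $H$ with*

$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)w_n.$$

*Assume that:*

(a) *$\delta_n:=\|x_n-\bar x\|^2-\|w_n-\bar x\|^2\ge0$ for all $n$;*

(b) *if $\delta_n\to0$ and $w_n\rightharpoonup z$ along a subsequence, then $z\in D$.*

*Then $x_n\to\bar x$.*

*Proof* Put $s_n=\|x_n-\bar x\|^2$. Identity (2.1) says exactly that

$$s_{n+1}=(1-\alpha_n)s_n+\alpha_nt_n,\qquad t_n:=\|u_n-\bar x\|^2-(1-\alpha_n)\Bigl(\|u_n-w_n\|^2+\frac{\delta_n}{\alpha_n}\Bigr). \tag{3.1}$$

Fix $\varepsilon>0$, and suppose that $t_n\ge\varepsilon$ along a subsequence. Along it,

$$\|u_n-w_n\|^2+\frac{\delta_n}{\alpha_n}\le\frac{\|u_n-\bar x\|^2-\varepsilon}{1-\alpha_n}\longrightarrow\|u-\bar x\|^2-\varepsilon. \tag{3.2}$$

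Both terms on the left are nonnegative, so both are bounded. Thus, along a further subsequence, $\delta_n\to0$ and $w_n\rightharpoonup z$ for some $z$. By (b), $z\in D$. But (3.2) and weak lower semicontinuity give $\|u-z\|^2\le\|u-\bar x\|^2-\varepsilon$, although $\bar x$ is the point of $D$ nearest to $u$.

Hence there is $N$ such that $t_n<\varepsilon$ for all $n\ge N$. For these $n$, (3.1) gives

$$s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)\le\dots\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. So $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$. □

**Theorem 3.1** *Suppose that $\Omega\ne\emptyset$. Let $a_n,b_n,c_n,d_n\in[0,1]$ satisfy $a_n+b_n+c_n+d_n=1$ and $0<a_n<1$. Let $\beta_n>0$ and $0<\rho_n<2/(\|A\|^2+1)$. Let $u,x_1\in H_1$, let $\{v_n\}$ be bounded in $H_1$, and define $\{x_n\}$ by* (1.1). *Assume that:*

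(i) *$a_n\to0$, $d_n/a_n\to0$ and $\sum_na_n=\infty$;*

(ii) *$\liminf_nc_n\rho_n>0$ and $\liminf_n\beta_n>0$.*

*Then $x_n\to\bar x:=P_\Omega u$.*

*Proof* Since $c_n\le1$ and $\rho_n<2$, condition (ii) lets us assume, after discarding finitely many terms, that $c_n$ and $\rho_n$ are bounded away from $0$. Put

$$e_n=(I-J^{B_2}_{\beta_n})Ax_n,\qquad y_n=x_n-\rho_nA^*e_n,\qquad f_n=(I-J^{B_1}_{\beta_n})y_n.$$

Then (1.1) reads $x_{n+1}=\alpha_nu_n+(1-\alpha_n)w_n$, where

$$\alpha_n=a_n+d_n\in(0,1),\qquad u_n=\frac{a_nu+d_nv_n}{a_n+d_n},\qquad w_n=\frac{b_nx_n+c_n(y_n-f_n)}{b_n+c_n}.$$

By (i), $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\|u_n-u\|\le(d_n/a_n)\|v_n-u\|\to0$. It remains to check (a) and (b) of Lemma 3.1 with $D=\Omega$.

Lemma 2.1, applied to $B_1$ with $L=I$ and to $B_2$ with $L=A$, gives

$$\|y_n-f_n-\bar x\|^2\le\|y_n-\bar x\|^2-\|f_n\|^2\le\|x_n-\bar x\|^2-\rho_n^2\|e_n\|^2-\|f_n\|^2.$$

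As $\|\cdot\|^2$ is convex and $b_n+c_n\le1$, it follows that

$$\delta_n=\|x_n-\bar x\|^2-\|w_n-\bar x\|^2\ge c_n\bigl(\rho_n^2\|e_n\|^2+\|f_n\|^2\bigr). \tag{3.3}$$

This proves (a).

Now let $\delta_n\to0$ and $w_n\rightharpoonup z$ along a subsequence. Along it, $e_n\to0$ and $f_n\to0$ by (3.3), so $y_n-x_n\to0$ and $w_n-x_n\to0$. Therefore $y_n\rightharpoonup z$ and $Ax_n\rightharpoonup Az$, and Lemma 2.2 gives $0\in B_1z$ and $0\in B_2(Az)$. This proves (b). □

**Remark 3.1** Theorem 3.1 contains [6, Theorem 3.1] and does not require (1.2); in particular, $b_n=0$ is allowed. For a single resolvent, Wang and Cui [18] had already shown that no lower bound on $b_n$ is needed. The device of absorbing a perturbation into a convergent sequence of anchors is also known; see [12, Lemma 4.3].

**Remark 3.2** The identity

$$\|u-\bar x\|^2-\|u-w\|^2=2\langle u-\bar x,w-\bar x\rangle-\|w-\bar x\|^2$$

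explains why (3.1) saves work. The customary estimate keeps only an inner product like the one on the right, which gives no bound on $w$. The discarded quadratic term is what makes (3.2) supply its own bounded subsequence.

Summable additive errors are handled, as in [6, Theorem 3.2], by comparison with the exact iteration. We use the familiar device of restarting it at a late index (compare [19]).

**Theorem 3.2** *Assume the hypotheses of Theorem 3.1 with $d_n=0$ for all $n$, and let $\sum_n\|v_n\|<\infty$. If*

$$x_{n+1}=a_nu+b_nx_n+c_nJ^{B_1}_{\beta_n}\bigl[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\bigr]+v_n,$$

*then $x_n\to P_\Omega u$.*

*Proof* Write the recursion as $x_{n+1}=F_nx_n+v_n$. Each $F_n$ is nonexpansive by Lemma 2.1. Fix $N$, and put $x'_N=x_N$ and $x'_{n+1}=F_nx'_n$ for $n\ge N$. Then $x_n'\to P_\Omega u$ by Theorem 3.1, and $\|x_{n+1}-x'_{n+1}\|\le\|x_n-x'_n\|+\|v_n\|$. Hence $\limsup_n\|x_n-P_\Omega u\|\le\sum_{k\ge N}\|v_k\|$. Let $N\to\infty$. □

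## 4 The regularized algorithm for (SFVIP)

Lemma 3.1 also yields [6, Theorem 4.1]. We apply it to the arguments of the outer resolvent. This change of variables is a known link between Tikhonov and Halpern iterations; see [20, Corollary 3.5] and [21].

**Theorem 4.1** *Suppose that $\Omega\ne\emptyset$. Let $0<a_n<1$, $\beta_n>0$ and $0<\rho_n<2/(\|A\|^2+2)$. Let $x_1\in H_1$ and*

$$x_{n+1}=J^{B_1}_{\beta_n}\bigl[(1-a_n\rho_n)x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\bigr].$$

*If $a_n\to0$, $\sum_na_n\rho_n=\infty$, $\liminf_n\rho_n>0$ and $\liminf_n\beta_n>0$, then $x_n\to\bar x:=P_\Omega0$.*

*Proof* Put $\alpha_n=a_n\rho_n\in(0,1)$ and $\sigma_n=\rho_n/(1-\alpha_n)\ge\rho_n$. Then $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Discarding finitely many terms, we may assume that $a_n\le1/2$. Then $\rho_n(\|A\|^2+1)<2-\rho_n\le2(1-\alpha_n)$, so $\sigma_n<2/(\|A\|^2+1)$. Define

$$e_n=(I-J^{B_2}_{\beta_n})Ax_n,\qquad w_n=x_n-\sigma_nA^*e_n,\qquad y_{n+1}=(1-\alpha_n)w_n.$$

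For $n\ge2$ we have $x_n=J^{B_1}_{\beta_{n-1}}y_n$, and two applications of Lemma 2.1 give

$$\|w_n-\bar x\|^2+\sigma_n^2\|e_n\|^2\le\|x_n-\bar x\|^2\le\|y_n-\bar x\|^2-\|y_n-x_n\|^2. \tag{4.1}$$

Thus

$$\delta_n:=\|y_n-\bar x\|^2-\|w_n-\bar x\|^2\ge\rho_n^2\|e_n\|^2+\|y_n-x_n\|^2.$$

If $\delta_n\to0$ and $w_n\rightharpoonup z$ along a subsequence, then $e_n\to0$ and $y_n-x_n\to0$ along it. Hence $y_n\rightharpoonup z$ and $Ax_n\rightharpoonup Az$, and $z\in\Omega$ by Lemma 2.2. Lemma 3.1, applied to $\{y_n\}_{n\ge2}$ with $u_n=u=0$, gives $y_n\to\bar x$. By (4.1), $x_n\to\bar x$. □

## 5 Applications: split optimization and split feasibility

Let $f:H_1\to(-\infty,\infty]$ and $g:H_2\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and consider

$$\text{(SFOP)}\quad\text{Find } x\in\arg\min f \text{ with } Ax\in\arg\min g.$$

The subdifferential $\partial f$ is maximal monotone, its zeros are the minimizers of $f$, and its resolvent is

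$$\operatorname{prox}_{\beta f}x=\arg\min_{y}\Bigl\{f(y)+\frac1{2\beta}\|y-x\|^2\Bigr\};$$

see [16]. Taking $B_1=\partial f$ and $B_2=\partial g$, we obtain the following.

**Corollary 5.1** *Suppose that* (SFOP) *has a nonempty solution set $\Omega$. Under their respective hypotheses on the parameters and perturbations, Theorems 3.1, 3.2 and 4.1 hold with $\operatorname{prox}_{\beta_nf}$ and $\operatorname{prox}_{\beta_ng}$ in place of $J^{B_1}_{\beta_n}$ and $J^{B_2}_{\beta_n}$.*

For the indicator functions of $C$ and $Q$, the proximal mappings are $P_C$ and $P_Q$ for every $\beta>0$, so we may take $\beta_n=1$.

**Corollary 5.2** *Suppose that* (SFP) *has a nonempty solution set $\Omega$. Under their respective hypotheses on the weights, stepsizes and perturbations, Theorems 3.1, 3.2 and 4.1 hold with $P_C$ and $P_Q$ in place of $J^{B_1}_{\beta_n}$ and $J^{B_2}_{\beta_n}$.*
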